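# Distributed Optimization without the Entropy Gap for Wireless Networks with Inter-Session Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation gives distributed algorithms for wireless networks with inter-session network coding, but these algorithms converge to an entropy-regularized optimum. Their known guarantees for a utility gap $\delta$ need channel access rates exponential in $1/\delta$. We add one locally trained offset to each back-off timer. The scheme assumes ideal carrier sensing, a common update clock and a known bound on the number of hyperlinks. For twice continuously differentiable utilities with negative second derivative, the session rates converge with probability one to the exact optimum, with error $O(t^{-\gamma})$ at time $t$. The exponent $\gamma>0$ is small, but can be chosen from the conflict graph alone. Update intervals and temperature are constant, and no boundedness assumption is made. With constant step sizes on a fixed network, access rates and backlogs polynomial in $1/\delta$ give gap $\delta$ with high probability. We also exhibit a four-link network on which no deterministic monotone cooling of the original scheme both serves the optimal rates and has rate error $o(1/\log^2t)$.**

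## I. Introduction

A wireless relay can serve several unicast sessions at once by broadcasting the XOR of their packets [2, 3]. Shao and Li [1] combined this form of coding with primal-dual flow control and a carrier-sensing (CSMA) Markov chain, building on [4, 5]. Their main theorem proves convergence with probability one without time-scale separation. It assumes bounded iterates, increasing update intervals and square-summable step sizes. No rate is given, and the limit solves an entropy-regularized problem with a utility gap of $O(1/\beta)$, where $\beta$ is the inverse temperature.

The same gap appears in the closest single-hop results. Liu et al. [6] allow constant update intervals when the prices are projected on a bounded set. They note that their guarantee for gap $\delta$ needs access rates $e^{\Omega(1/\delta)}$. Jiang et al. [7, Theorem 4] obtain gap $\delta$ on $n$ links with update intervals and a backlog bound of size $\exp(\Theta(n^2/\delta))$. Other approaches compare schedules by network-wide gossip [8], keep many virtual schedules at each link [9], or accept the error of a Bethe approximation [10].

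When the target service rates are *given*, polynomial access rates are known to suffice [11, 12]. In utility maximization the targets are unknown, and the schemes above approach them by increasing $\beta$. We find them at a fixed $\beta$. Our contributions are the following.

- For smooth utilities with negative second derivative, we prove convergence with probability one to the **exact** optimal rates at a **polynomial** speed, on every conflict graph (Theorem 1). Flow control, routing and coding are those of [1]. Only the back-off rule changes.
- With constant step sizes, we obtain gap $\delta$ with high probability. For a fixed network, the training time, access rates and backlogs are polynomial in $1/\delta$ (Theorem 2).
- For the unchanged scheme, we remove the boundedness assumption and the growth of the intervals. The resulting step size condition is also necessary for monotone gains and nonzero limiting rates (Theorem 3).
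- We show that deterministic monotone cooling of the unchanged scheme cannot match Theorem 1 (Theorem 4).

We know of no earlier polynomial bound of this kind for CSMA utility maximization on arbitrary conflict graphs. Our construction combines the entropic proximal method [13], the rate-fitting rule of Jiang and Walrand [5], and a truncation argument of Straszak and Vishnoi [12]. The main difficulty is to keep the proximal iterates logarithmically small without destroying their progress. All proofs are in the Appendix.

## II. Exact Cross-layer Optimization of Multi-session Wireless Networks

### A. Problem Setting and Formulation

We use the flow-level model of [1] in vector notation. There are $n$ hyperlinks $l=(i,J)$, each with transmitter $i$, receiver set $J$ and capacity $\lambda_l>0$. Let $\mathcal H\subseteq\{0,1\}^n$ be the family of independent sets of the conflict graph, and let $P=\operatorname{conv}\mathcal H$.

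Commodity $s$ enters at its source, also called $s$, at rate $x_s$ and leaves at $t_s$. A session is a single commodity or one of a fixed family of sets of commodities that may be coded together. Prices $r_i^s$ are indexed by pairs with $i\ne t_s$, and $e_i^s$ are the corresponding unit vectors. We set $r_{t_s}^s=0$, $e_{t_s}^s=0$ and $Bx=\sum_sx_se_s^s$.

An *action* of $l=(i,J)$ is a vector $\lambda_l\sum_{s\in S'}(e_i^s-e_{j_s}^s)$, where $S'$ is a possibly empty subset of a session and each $j_s\in J$. Let $\mathcal A_l$ be the set of actions. The capacity-weighted back-pressure is
$$W_l(r)=\max_{a\in\mathcal A_l}\langle a,r\rangle .$$
Airtimes $y\in P$ support the net outflows $\mathcal C(y)=\sum_ly_l\operatorname{conv}\mathcal A_l$. We measure the violation of flow balance by
$$\nu(x,y)=\min_{g\in\mathcal C(y)}\|[Bx-g]_+\|_1=\max_{0\le r\le\mathbf 1}\{\langle r,Bx\rangle-\langle y,W(r)\rangle\}.$$
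The second equality is the minimax theorem. Thus $\nu$ is Lipschitz, and
$$\langle r,Bx\rangle\le\langle y,W(r)\rangle+\|r\|_\infty\,\nu(x,y)\qquad(r\ge0).\tag{1}$$

The master problem of [1], over rates $x\ge0$ and distributions $p$ on $\mathcal H$, is
$$\mathbf{MP}:\quad\max\ U(x)=\sum_sU_s(x_s)\quad\text{s.t.}\quad\nu\Big(x,\sum_hp_hh\Big)=0 .$$
Throughout, each $U_s$ is nondecreasing, strictly concave and continuously differentiable on $[0,\infty)$. In particular $U_s'(0)<\infty$, as in [1]. Where stated, we also assume:

**(U)** Each $U_s$ is twice continuously differentiable on $[0,\infty)$, with $U_s''<0$.

Let $x^*$ be the unique optimal rate vector and $U^*=U(x^*)$. Let $\mathcal H^*$ be the union of the supports of the optimal distributions.

Let $F$ be the least integer such that $P$ is described by inequalities whose normals have integer entries in $[-F,F]$. Hadamard's inequality gives $F\le n^{n/2}$. For perfect graphs and line graphs, $F=1$ [18].

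### B. Markov Approximation with Offsets

For $\phi\in\mathbb R^n$ define
$$\Phi(\phi)=\log\sum_{h\in\mathcal H}e^{\langle\phi,h\rangle},\qquad p_\phi(h)=e^{\langle\phi,h\rangle-\Phi(\phi)},\qquad y(\phi)=\nabla\Phi(\phi)=\sum_hp_\phi(h)h .$$
Fix $\beta>0$ and an *offset* $\theta\in\mathbb R^n$. Subtract the relative entropy term $\beta^{-1}\mathrm{KL}(p\|p_\theta)$ from the objective of $\mathbf{MP}$. Pricing flow balance and maximizing over flows and $p$ gives
$$L_\theta(x,r)=U(x)-\langle r,Bx\rangle+\beta^{-1}\big[\Phi(\theta+\beta W(r))-\Phi(\theta)\big].$$
Up to a constant, $L_0$ is the Lagrangian of [1]. The constraints are affine in the flow variables, so multipliers exist for both the original and the regularized problem [17, Theorem 28.2]. We denote the saddle set of $L_0$ by $\{\hat x\}\times\hat{\mathcal R}$.

The entropic proximal method solves the regularized problem, replaces $\theta$ by $\theta+\beta W(r)$, and repeats. After $K$ rounds the offset can have size $\Theta(K)$, which again means exponential access rates. We therefore follow each round by a refitting stage. It finds an offset of size $O(\log K)$ with almost the same schedule distribution.

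### C. Implementation of the Markov Chain

Time is divided into update intervals of deterministic lengths $T_m>0$. During interval $m$, hyperlink $l$ makes attempts at the Poisson *access rate* $\lambda_le^{\phi_l(m)}$. An attempt activates $l$ if no conflicting hyperlink is active. An independent release clock of rate $\lambda_l$ deactivates it.

For fixed $\phi$, this is the chain of [1], with stationary law $p_\phi$. Let $\sigma(t)\in\mathcal H$ be its state and $\bar\sigma(m)$ its average over interval $m$. The chain is never restarted or assumed stationary.

### D. Distributed Solution

**Session Scheduling and Coding:** In interval $m$, hyperlink $l$ uses an action $a_l(m)$ attaining $W_l(r(m))$. Commodities with zero price difference are left out, so traffic moves only to strictly lower prices. The resulting flow is $g(m)=\sum_l\bar\sigma_l(m)a_l(m)$.

**Primal-Dual Flow Control:** From any nonnegative initial point and with deterministic steps $\epsilon_m>0$, we use the iteration of [1]:
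$$\begin{aligned}x(m+1)&=\big[x(m)+\epsilon_m\big(\nabla U(x(m))-B^Tr(m)\big)\big]_+,\\ r(m+1)&=\big[r(m)+\epsilon_m\big(Bx(m)-g(m)\big)\big]_+ .\end{aligned}\tag{2}$$
The flow-level backlog is defined by $Q(1)=0$ and $Q(m+1)=[Q(m)+T_m(Bx(m)-g(m))]_+$.

**Hyperlink Scheduling:** Normally $\phi(m)=\theta+\beta W(r(m))$. Here $\theta$ is the latest output of Algorithm 1, and initially $\theta=0$. While Algorithm 1 runs, it chooses $\phi$, and the data traffic and iteration (2) continue. We fix integers
$$\kappa\ge nF,\qquad q\ge48n\kappa .\tag{3}$$
An upper bound on $n$ is enough to choose them.

---

**Algorithm 1** TRAIN($K$)

Set $N=K^q$, $\eta=N^{-1/2}$, $b=4\kappa\log K$ and $\theta^1=0$. For $k=1,\dots,K$, run two stages.

- *Stage A ($N$ intervals).* Start a shadow copy $(\tilde x,\tilde r)$ of (2) at zero. It uses step $\eta$, its own maximizing actions and the measured airtimes. Set $\phi=\theta^k+\beta W(\tilde r)$. Each hyperlink records its mean airtime $\bar y_l^k$ over the stage.
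- *Stage B ($N$ intervals).* Start from $\phi=0$. After each interval, replace $\phi_l$ by the projection of $\phi_l+\eta(\bar y_l^k-\bar\sigma_l)$ on $[-b,b]$. Let $\theta_l^{k+1}$ be the mean of the $N$ values of $\phi_l$ used.

Output $\theta=\theta^{K+1}$.

---

The extra state consists of one copy of the rates and prices and a constant number of scalars per hyperlink. Shadow prices and flows are exchanged only among the endpoints of a hyperlink.

Below, $c$ and $C$ are positive deterministic constants that may change from line to line. They may depend on the network, utilities, initial point and fixed parameters, but not on $K$ or $m$.

**Proposition 1.** *Let $T_m=T$, assume (3), and let $K$ be sufficiently large. With probability at least $1-Ce^{-cK}$, the output $\theta$ of TRAIN($K$) has the following properties.*

*(i) Some $\bar x\ge0$ with $\|\bar x\|\le C$ satisfies $U(\bar x)\ge U^*-C/K$ and $\nu(\bar x,y(\theta))\le C/K$.*

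*(ii) Under (U), some optimal distribution $\pi$ of $\mathbf{MP}$ satisfies $\|p_\theta-\pi\|_1\le CK^{-1/2}$ and $\pi_h\ge c$ for all $h\in\mathcal H^*$.*

### E. Convergence Properties

Our main result concerns diminishing step sizes.

**Theorem 1.** *Assume (U) and (3), and fix any $\beta,T>0$. Let $T_m=T$ and $\epsilon_m=m^{-1/2}$. For each $K\ge2$, start TRAIN($K$) at update $m=K^{3q}$. Then, with probability one,*
$$\|x(m)-x^*\|=O(m^{-\gamma}),\qquad\gamma=\frac1{36q}.$$
*On every sample path, the rates and prices are bounded and $\|Q(m)\|\le C\sqrt m$.*

The smallest choice in (3) gives $\gamma=\Theta(1/(n^2F))$. We assume neither uniqueness of the optimal prices or schedules nor strict complementarity. The theorem does not assert convergence of the prices.

For constant step sizes, one training run suffices and (U) is not needed.

**Theorem 2.** *Assume (3), fix $\beta,T>0$, and let $K$ be sufficiently large. Let $T_m=T$ and $\epsilon_m=K^{-q/2}$, and run TRAIN($K$) once, in the first $2K^{q+1}$ intervals. With probability at least $1-Ce^{-cK}$,*
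$$\liminf_{M\to\infty}\frac1M\sum_{m=1}^MU(x(m))\ge U^*-\frac CK .$$
*On every sample path, all access rates are at most $CK^{4\kappa}$ and $\sup_m\|Q(m)\|\le CK^{q/2}$.*

The same tools apply to the unchanged scheme of [1].

**Theorem 3.** *Let $\phi(m)=\beta W(r(m))$, $\epsilon_m\to0$ and $\sum_m\epsilon_m=\infty$. If*
$$\sum_m\epsilon_m\exp(-aT_m/\epsilon_m)<\infty\quad\text{for every }a>0,\tag{4}$$
*then $x(m)\to\hat x$ and $\operatorname{dist}(r(m),\hat{\mathcal R})\to0$ with probability one. Conversely, if $\epsilon_m/T_m$ is nonincreasing, $\hat x\ne0$ and (4) fails, then $x(m)\to\hat x$ has probability zero.*

Each term in (4) is at most $\epsilon_m^2/(aT_m)$, so Theorem 3 contains [1, Theorem 1]. Exponential step conditions are classical for light-tailed noise [14]. See [15] for non-square-summable steps under Markov noise.

## III. An Analytical Example

Consider four single-hop links of unit capacity, each with its own commodity. The conflict graph is the four-cycle with sides $\{1,3\}$ and $\{2,4\}$. Take
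$$U_1(x)=U_3(x)=\tfrac53\log(1+x),\qquad U_2(x)=U_4(x)=\tfrac43\log(1+x).$$
Then $W_l(r)=r_l$ and $x^*=(\frac23,\frac13,\frac23,\frac13)$, with $U_l'(x_l^*)=1$ for every $l$.

The natural way to remove the entropy gap without offsets is to let $\beta$ increase, as in simulated annealing [16]. Write $x(t)$ for the rates in force at time $t$.

**Theorem 4.** *On this network, run (2) with $\phi(m)=\beta_mW(r(m))$. Let $\beta_m,\epsilon_m,T_m$ be positive deterministic sequences, with $\beta_m$ nondecreasing, $\epsilon_m$ bounded and $\sum\epsilon_m=\sum T_m=\infty$. The probability that both of the following hold is zero:*

*(a) $\liminf_{t\to\infty}t^{-1}\int_0^t\sigma_l(u)\,du\ge x_l^*$ for every $l$;*

*(b) $\|x(t)-x^*\|=o(1/\log^2t)$.*

The scheme of Theorem 1 satisfies (b) with polynomial error. It also satisfies (a), because its backlog is $o(t)$.

## IV. Conclusions

Under (U), locally trained offsets remove the entropy gap at a fixed temperature and with constant update intervals. For each fixed network, the time to reach a given accuracy is polynomial in the inverse accuracy. Deterministic monotone cooling cannot achieve this in general. Our exponents are not optimized, and (3) is not meant as a practical tuning. We make no claim of polynomial dependence on the network size. The best possible exponent remains open.

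## Appendix

### A. Preliminary Lemmas

Besides the inequalities of Azuma and Pinsker, we use Hoffman's bound [19]: the distance from $v$ to a fixed nonempty polyhedron $\{v':Av'\le d\}$ is at most $C\|[Av-d]_+\|$. Since $0\preceq\nabla^2\Phi\preceq nI$, we also have the cocoercivity inequality
$$\langle y(\phi)-y(\psi),\phi-\psi\rangle\ge\|y(\phi)-y(\psi)\|^2/n .\tag{5}$$

We generate the attempts of each hyperlink $l$ from its own unit Poisson process on $[0,\infty)^2$. A point $(t,u)$ is an attempt if its *mark* $u$ is at most the access rate at time $t$.

The first lemma uses invariants on subsets of nodes, a device from adversarial load balancing [20].

**Lemma 1.** *If $\epsilon_m\le\bar\epsilon$, the iterates of (2) are bounded by a constant independent of the sequence $\bar\sigma(m)\in[0,1]^n$. The constant depends on the steps only through $\bar\epsilon$.*

*Proof.* Fix a commodity and drop its superscript. Put $u=U_s'(0)$, $\lambda=\sum_l\lambda_l$ and $X_0=\max(x_s(1),\lambda+1)$.

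A maximal run of indices with $x_s>X_0$ starts with $x_s\le X_0+u\bar\epsilon$. During the run, $r_s$ grows by at least $\epsilon_m$ per step. The rate grows only while $r_s<u$, hence during steps of total size at most $u+\bar\epsilon$. Therefore $x_s\le X:=X_0+u(u+2\bar\epsilon)$. Each price then moves by at most $v\epsilon_m$ per step, where $v=X+\lambda$.

Let $R_0=\max(u+1,\max_ir_i(1))$ and $R_1=R_0+v(X+\bar\epsilon)$. If $r_s(m)\ge R_1$, then $r_s>R_0$ at immediately preceding steps of total size at least $X$. At each such step $j$ we have $x_s(j+1)\le[x_s(j)-\epsilon_j]_+$. Thus $r_s(m)\ge R_1$ implies $x_s(m)=0$.

Let $n_0$ be the number of nodes other than $t_s$. Put $\Delta=n_0v\bar\epsilon$ and $f_j=R_1+\Delta+2\Delta(n_0-j)$. We claim that every set $A$ of these nodes satisfies
$$\sum_{i\in A}r_i(m)\le f_1+\dots+f_{|A|}.$$
This holds at $m=1$. Assume it at $m$, and let $|A|=j$. If the slack for $A$ is at least $\Delta$, the inequality survives one step.

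Otherwise, comparison with $A\setminus\{i\}$ gives $r_i>f_j-\Delta\ge R_1$ for $i\in A$. Comparison with $A\cup\{i'\}$ gives $r_{i'}<f_{j+1}+\Delta=f_j-\Delta$ for $i'\notin A$. So no flow enters $A$, a source in $A$ injects nothing, and the projection is inactive on $A$. The sum cannot increase. This proves the claim, and hence $r_i\le f_1$. ∎

Write $z=(x,r)$. By Lemma 1, $\|z(m+1)-z(m)\|\le C\epsilon_m$.

For a fixed $x^\circ\ge0$, define $\rho(x^\circ,r)=\max_s\rho_s$, where
$$\rho_s=|U_s'(x_s^\circ)-r_s^s|\ \text{ if }x_s^\circ>0,\qquad\rho_s=[U_s'(0)-r_s^s]_+\ \text{ if }x_s^\circ=0 .$$
Then $\rho(x^\circ,r')=0$ exactly when $x^\circ$ maximizes $U(x)-\langle r',Bx\rangle$ over $x\ge0$. In that case
$$U(x^\circ)-U(x)+\langle r',B(x-x^\circ)\rangle\ge D(x,x^\circ):=U(x^\circ)-U(x)+\langle\nabla U(x^\circ),x-x^\circ\rangle .\tag{6}$$
We have $D>0$ for $x\ne x^\circ$. Under (U), $D\ge c\|x-x^\circ\|^2$ on bounded sets.

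**Lemma 2.** *Suppose the steps are bounded, $\sum_{i=m}^{m'-1}\epsilon_i\ge1$, and $\|x(i)-x^\circ\|\le\delta$ for $m\le i\le m'$. Then $\rho(x^\circ,r(m))\le C\sqrt\delta+\omega(\delta)$. Here $\omega$ is the modulus of continuity of $\nabla U$ on a box containing $x^\circ$ and the iterates.*

*Proof.* By Lemma 1, we may assume that $\delta>0$ is smaller than $1$ and than every positive coordinate of $x^\circ$. Take the first $m''$ with $\Sigma=\sum_{i=m}^{m''-1}\epsilon_i\ge\sqrt\delta$. For $m\le i<m''$ we have $\|r(i)-r(m)\|\le C\sqrt\delta$ and
$$x_s(i+1)-x_s(i)\ge\epsilon_i\big(U_s'(x_s(i))-r_s^s(i)\big),$$
with equality if $x_s^\circ>0$. Sum over $i$ and divide by $\Sigma$. The left side is then at most $2\sqrt\delta$ in absolute value. ∎

We next record the standard saddle-point estimate (cf. [21]). Let $z'=(x',r')\ge0$ lie in a fixed bounded set, and put $e(m)=\frac12\|z(m)-z'\|^2$. Projection is nonexpansive, $U$ is concave, and $\langle r-r',a_l(m)\rangle\ge W_l(r)-W_l(r')$. Hence, with $x,r,\bar\sigma$ evaluated at $m$,
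$$e(m+1)-e(m)\le\epsilon_m\big[U(x)-U(x')+\langle r,Bx'\rangle-\langle r',Bx\rangle-\langle\bar\sigma,W(r)-W(r')\rangle\big]+C\epsilon_m^2 .\tag{7}$$
The actions, which are discontinuous in $r$, no longer appear.

We need two consequences. First, take $r'=0$, use (1), and average over $M$ consecutive steps of constant size $\epsilon$. For every $y'\in P$,
$$U(x')-\operatorname{avg}U(x)\le C\nu(x',y')+\operatorname{avg}\langle y'-\bar\sigma,W(r)\rangle+C\epsilon+\frac C{M\epsilon}.\tag{8}$$
Second, suppose $\phi(m)=\theta+\beta W(r(m))$ and $\rho(x',r')=0$. Then (6) and the convexity of $\Phi$ give
$$e(m+1)-e(m)\le-\epsilon_m\big[D(x,x')+L_\theta(x',r)-L_\theta(x',r')\big]+\epsilon_m\xi_m+C\epsilon_m^2,\tag{9}$$
where $\xi_m=\langle y(\phi(m))-\bar\sigma(m),W(r(m))-W(r')\rangle$.

We control such noise terms by conditioning on an earlier time, as in [22].

**Lemma 3.** *Let $I$ be a deterministic finite set of consecutive indices. For $m\in I$, let $\phi(m),f(m)\in\mathbb R^n$ be determined at the start of interval $m$, with $\|\phi(m)\|_\infty\le\bar b$ and $\|f(m)\|\le1$. Suppose the norms of their increments within $I$ are bounded by deterministic numbers of total at most $V$. Let $w_m$ be deterministic, with $0\le w_m\le\alpha T_m$ and $\sum_Iw_m\le2$. Put*
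$$\Xi=\sum_{m\in I}w_m\langle f(m),\bar\sigma(m)-y(\phi(m))\rangle .$$
*For $\tau\ge1$ and $\delta>0$, with probability at least $1-4e^{-c\delta^2/(\alpha\tau)}$,*
$$|\Xi|\le\delta+C\exp(-c\tau e^{-n\bar b})+Ce^{\bar b}\tau^2\alpha(1+V).$$
*The constants depend only on $n$ and the capacities.*

*Proof.* First keep $\phi$ fixed. In a period of length $e^{-\bar b}$, with probability at least $ce^{-n\bar b}$, all release clocks ring and no attempt occurs. This empties the network from every state. So after time $\tau$ the chain is within $\exp(-c\tau e^{-n\bar b})$ of $p_\phi$ in total variation.

Write $\Xi$ as a time integral with density $w_m/T_m$. Cut the time axis at points $s_j$ spaced $\tau$ apart, starting at the beginning $s_0$ of $I$. Let $Y_j$ be the contribution of $[s_j,s_{j+1})$, and let $A_j\le\alpha\tau$ be its weight. Then $|Y_j|\le CA_j$. Let $V_j$ be the total of the increment bounds in $(s_{j-1},s_{j+1})$, so that $\sum V_j\le2V$.

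For $j\ge1$, couple the process from time $s_{j-1}$ with the chain whose exponents are frozen at that time. They separate before $s_{j+1}$ with probability at most $Ce^{\bar b}\tau V_j$. The vectors $f$ and $y(\phi)$ change by at most $CV_j$. With $\mathcal F_t$ denoting the history,
$$|\mathbb E[Y_j\mid\mathcal F_{s_{j-1}}]|\le CA_j\big(\exp(-c\tau e^{-n\bar b})+e^{\bar b}\tau V_j\big).$$
These terms and $|Y_0|\le C\alpha\tau$ give the last two terms of the bound.

For each parity of $j$, the variables $Y_j-\mathbb E[Y_j\mid\mathcal F_{s_{j-1}}]$ are martingale differences. Since $\sum A_j^2\le2\alpha\tau$, Azuma's inequality finishes the proof. ∎

Suppose that $\bar b\le4\kappa\log K+C$ and $\alpha(1+V)\le CK^{-q/2}$. Take $\tau=K^{4n\kappa+1}$ and $\delta=K^{-10}$. By (3), $4\kappa+8n\kappa+2-q/2\le-10$ and $\delta^2/\tau\ge K^{1-q}$. Therefore
$$\Pr\big(|\Xi|>CK^{-10}\big)\le4\exp(-cK^{1-q}/\alpha).\tag{10}$$
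We always apply Lemma 3 to the coordinate vectors as well as to $f(m)$. This controls the test vectors $f(m)-f'$ simultaneously for all $f'$ in a bounded set.

The last lemma is the truncation argument of [12, Theorem 4.1], in the form we need.

**Lemma 4.** *For every $\psi\in\mathbb R^n$ and $M>0$, some $\theta'$ satisfies $\|\theta'\|_\infty\le nFM$ and $\mathrm{KL}(p_\psi\|p_{\theta'})\le|\mathcal H|e^{-M}$.*

*Proof.* Let $h_0$ maximize $\langle\psi,h\rangle$. By the theorems of Farkas and Carathéodory, $\psi=\sum_j\mu_ju_j$ with at most $n$ terms. Here $\mu_j\ge0$, and the $u_j$ are integer normals of constraints tight at $h_0$, with $\|u_j\|_\infty\le F$. Set $\theta'=\sum_j\min(\mu_j,M)u_j$.

Put $d_h=\langle\psi,h_0-h\rangle$ and $d_h'=\langle\theta',h_0-h\rangle$. Each $\langle u_j,h_0-h\rangle$ is a nonnegative integer. Hence $d_h'\le d_h$, and $d_h'\ge M$ whenever $d_h'\ne d_h$. Since $\sum_he^{-d_h}\ge1$,
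$$\mathrm{KL}(p_\psi\|p_{\theta'})\le\log\frac{\sum_he^{-d_h'}}{\sum_he^{-d_h}}\le|\mathcal H|e^{-M}.\qquad∎$$

### B. Proof of Proposition 1

The shadow variables obey Lemma 1, so all exponents are at most $b+C$ in absolute value. Apply (10) in each of the $2K$ stages, with $w_m=1/N$, $\alpha=1/(NT)$ and $V\le CN\eta$. Up to constant factors, the test vector is $W(\tilde r)$ in Stage A and $\phi/b$ in Stage B. All these bounds hold with probability at least $1-Ce^{-cK}$. We work on that event.

*Step 1: Stage A is an approximate proximal step.* Fix a round and write $\theta=\theta^k$. Let $\bar x$, $\bar y$, $\tilde y$ and $\psi$ be the stage averages of $\tilde x$, $\bar\sigma$, $y(\phi)$ and $\phi$. Then $\|\psi-\theta\|\le C$ and $\|\bar y-\tilde y\|\le CK^{-10}$.

The average shadow flow $\bar g$ lies in $\mathcal C(\bar y)$. Summing the price updates gives $B\bar x-\bar g\le\tilde r(N+1)/(N\eta)$. Hence $\nu(\bar x,\bar y)\le CK^{-10}$.

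By (5),
$$\chi:=\operatorname{avg}\langle y(\phi)-y(\psi),\phi-\psi\rangle\ge\|\tilde y-y(\psi)\|^2/n .$$
Also $\beta\operatorname{avg}\langle y(\phi),W(\tilde r)\rangle=\chi+\langle\tilde y,\psi-\theta\rangle$. So (8) and concavity give, for bounded $x'\ge0$ and $y'\in P$,
$$\beta[U(x')-U(\bar x)]+\chi\le C\nu(x',y')+\langle y'-\tilde y,\psi-\theta\rangle+CK^{-10}.$$
The choice $(x',y')=(\bar x,\bar y)$ shows that $\chi\le CK^{-10}$. Therefore $\|\bar y-y(\psi)\|\le CK^{-5}$ and
$$\beta[U(x')-U(\bar x)]\le C\nu(x',y')+\langle y'-y(\psi),\psi-\theta\rangle+CK^{-5}.\tag{11}$$

*Step 2: Stage B preserves the distribution.* Lemma 4 with $M=4\log K$ gives $\theta'\in[-b,b]^n$ with $\mathrm{KL}(p_\psi\|p_{\theta'})\le CK^{-4}$. Telescoping $\|\phi-\theta'\|^2$ over Stage B yields
$$\operatorname{avg}\langle\bar\sigma-\bar y,\phi-\theta'\rangle\le n(b^2+1)\eta/2 .$$
Replacing $\bar\sigma$ by $y(\phi)$ and $\bar y$ by $y(\psi)$ costs at most $CbK^{-5}$.

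The function $\phi\mapsto\mathrm{KL}(p_\psi\|p_\phi)$ is convex, with gradient $y(\phi)-y(\psi)$. Its value at the average $\theta^{k+1}$ is therefore at most $CK^{-4}$. Pinsker's inequality and the Lipschitz property of $\nu$ give
$$\|p_{\theta^{k+1}}-p_{\psi^k}\|_1\le CK^{-2},\qquad\nu(\bar x^k,y(\theta^{k+1}))\le CK^{-2},\tag{12}$$
where we have restored the round index.

*Step 3: The errors do not erase the progress.* By convexity, some optimal distribution $p^*$ has support $\mathcal H^*$. Let $y^*$ be its mean, and let $r^*$ be a multiplier of $\mathbf{MP}$. The optimality conditions are
$$\rho(x^*,r^*)=0,\qquad\max_{h\in\mathcal H}\langle h,W(r^*)\rangle=\langle r^*,Bx^*\rangle .\tag{13}$$
With (1) and (6), they imply
$$D(x,x^*)\le U^*-U(x)+C\nu(x,y)\qquad(x\ge0,\ y\in P).\tag{14}$$
In particular, $\Delta_k:=U^*-U(\bar x^k)\ge-CK^{-10}$.

Let $J(\phi)=\mathrm{KL}(p^*\|p_\phi)$. This function is convex with gradient $y(\phi)-y^*$, and $J(0)\le\log|\mathcal H|$. Using $(x',y')=(x^*,y^*)$ in (11), we get
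$$J(\psi^k)\le J(\theta^k)-\beta\Delta_k+CK^{-5}.$$

Suppose $J(\theta^k)\le\log|\mathcal H|+1$. Then $J(\psi^k)\le\log|\mathcal H|+2$. Since $p^*$ has entropy at most $\log|\mathcal H|$,
$$p_h^*\log\big(1/p_{\psi^k}(h)\big)\le2\log|\mathcal H|+2 .$$
Thus $p_{\psi^k}\ge c$ on $\mathcal H^*$, and (12) gives
$$J(\theta^{k+1})\le J(\theta^k)-\beta\Delta_k+CK^{-2}.\tag{15}$$
The total increase in $K$ rounds is at most $C/K\le1$. By induction, the supposition holds for all $k\le K+1$. Summing (15) gives $\sum_k\Delta_k\le C$.

Now apply (11) in round $k+1$ with $(x',y')=(\bar x^k,y(\theta^{k+1}))$. The inner product is nonpositive by (5). So (12) gives $\Delta_{k+1}\le\Delta_k+CK^{-2}$, and
$$\Delta_K\le K^{-1}\sum_k\Delta_k+C/K\le C/K .$$
Together with (12), this proves (i).

Under (U), (14) gives $\|\bar x^K-x^*\|\le CK^{-1/2}$. Hence $\nu(x^*,y(\theta^{K+1}))\le CK^{-1/2}$. A distribution $p$ is optimal exactly when some $\mu\ge0$ solves the linear system
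$$\sum_{a\in\mathcal A_l}\mu_{l,a}=\sum_hp_hh_l\ \text{ for all }l,\qquad Bx^*\le\sum_{l,a}\mu_{l,a}a .$$
Hoffman's bound gives an optimal $\pi$ within $CK^{-1/2}$ of $p_{\theta^{K+1}}$. The bound on $J(\theta^{K+1})$ gives $p_{\theta^{K+1}}\ge c$ on $\mathcal H^*$. For large $K$, the same holds for $\pi$ with a smaller constant. ∎

### C. Proofs of Theorems 1 and 2

In both theorems the steps are nonincreasing, so induction gives $Q(m)\le Tr(m)/\epsilon_m$. Lemma 1 and the cap $b$ now yield all the sample-path bounds.

*Proof of Theorem 1.* Define
$$Z_h(r)=\langle h,W(r)\rangle-\langle r,Bx^*\rangle,\qquad\zeta(r)=\max_{h\in\mathcal H^*}[Z_h(r)]_+ .$$
The set $\mathcal R=\{r\ge0:\zeta(r)=\rho(x^*,r)=0\}$ is a polyhedron, and it contains $r^*$ by (13). Hoffman's bound gives
$$\operatorname{dist}(r,\mathcal R)\le C\big(\zeta(r)+\rho(x^*,r)\big)\qquad(r\ge0).\tag{16}$$

Let $\theta$ and $\pi$ be as in Proposition 1(ii). For bounded $r\ge0$,
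$$L_\theta(x^*,r)-U^*=\frac1\beta\log\sum_hp_\theta(h)e^{\beta Z_h(r)}=\frac1\beta\log\sum_h\pi_he^{\beta Z_h(r)}+O(K^{-1/2}).$$
The last logarithm is nonpositive on $\mathcal R$, since $\pi$ is supported on $\mathcal H^*$. It is also at least $c\zeta(r)^2$. To see this, use $e^v\ge1+v+[v]_+^2/2$, the bound $\pi\ge c$ on $\mathcal H^*$, and $\sum_h\pi_hZ_h(r)\ge0$, which follows from (1). Hence, for bounded $r\ge0$ and bounded $r'\in\mathcal R$,
$$L_\theta(x^*,r)-L_\theta(x^*,r')\ge c\zeta(r)^2-CK^{-1/2}.\tag{17}$$

Split the indices into consecutive *windows* $I_j=[m_j,m_{j+1})$, each minimal with total step at least $1$. Call $[K^{3q},(K+1)^{3q})$ epoch $K$. A window starting in epoch $K$ has $\Theta(K^{3q/2})$ indices, and $\Theta(K^{3q/2-1})$ windows start there.

For large $K$, such a window meets at most one training run. The training indices have total step $O(K^{q+1-3q/2})=O(1/K)$. The other indices form at most two stretches. Each uses the output of TRAIN($K$) or TRAIN($K+1$).

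Apply (10) to every initial segment of every stretch. Here $w_m=\epsilon_m$, $\alpha=K^{-3q/2}/T$, $V\le C$, and $f$ is proportional to $W(r)$. There are polynomially many segments per epoch. By the Borel–Cantelli lemma, with probability one these bounds and Proposition 1 hold in all late epochs.

Put
$$E(m)=\tfrac12\|x(m)-x^*\|^2+\tfrac12\operatorname{dist}(r(m),\mathcal R)^2,\qquad d(m)=\|x(m)-x^*\|+\zeta(r(m)).$$
Both are bounded. Take $x'=x^*$, and let $r'$ be the point of $\mathcal R$ nearest to $r(m_j)$. Sum (9) on the stretches, using (17) and (U). The training indices contribute $O(1/K)$. For $m_j\le m\le m_{j+1}$ we obtain
$$E(m)\le E(m_j)-c\sum_{i=m_j}^{m-1}\epsilon_id(i)^2+CK^{-1/2}.\tag{18}$$

Let $d_j=\max_{m_j\le m\le m_{j+1}}d(m)$. The function $d$ changes by at most $C\epsilon_i$ per step. So $d\ge d_j/2$ on indices of $I_j$ with total step at least $cd_j-C\epsilon_{m_j}$. This gives
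$$\sum_{i\in I_j}\epsilon_id(i)^2\ge cd_j^3-C\epsilon_{m_j}.$$
Lemma 2 gives $\rho(x^*,r(m_j))\le C\sqrt{d_j}$, so $E(m_j)\le Cd_j$ by (16). Consequently
$$E(m_{j+1})\le E(m_j)-cE(m_j)^3+C_0K^{-1/2}.$$

Choose $C_1$ with $cC_1^3=C_0+1$. If $E(m_j)\ge C_1K^{-1/6}$, the window lowers $E$ by at least $K^{-1/2}$. Otherwise $E(m_{j+1})\le(C_0+C_1)K^{-1/6}$.

Since $E$ is bounded and an epoch has far more than $K^{1/2}$ windows, the level $(C_0+C_1)K^{-1/6}$ is reached in every late epoch $K$. By the same two cases, it is not exceeded at any later window boundary. With (18), this gives $E(m)=O(K^{-1/6})$ throughout epoch $K+1$. Therefore
$$\|x(m)-x^*\|=O(K^{-1/12})=O(m^{-1/(36q)}).\qquad∎$$

*Proof of Theorem 2.* Suppose Proposition 1(i) holds. Apply (8) to the first $M$ updates after training, with $x'=\bar x$ and $y'=y(\theta)$.

For $M\ge K^{q/2}$, bound (10) applies with $w_m=1/M$, $\alpha=1/(MT)$ and $V\le CMK^{-q/2}$. Its failure probabilities are summable in $M$. So, almost surely for all large $M$, replacing $\bar\sigma$ by $y(\phi)$ in (8) costs at most $CK^{-10}$.

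By (5), $\langle y(\theta)-y(\theta+\beta W(r)),W(r)\rangle\le0$. Letting $M\to\infty$ gives $\liminf\operatorname{avg}U(x)\ge U(\bar x)-C/K$, as required. ∎

### D. Proof of Theorem 3

*Sufficiency.* Form windows $I_j$ as above, and fix $\delta\in(0,1)$. Let $\alpha_j$ be the largest number such that the indices of $I_j$ with $\epsilon_m/T_m\ge\alpha_j$ have total step at least $\delta$. Then
$$\delta e^{-a/\alpha_j}\le\sum_{m\in I_j}\epsilon_me^{-aT_m/\epsilon_m}.$$
So $\sum_je^{-a/\alpha_j}<\infty$ for every $a>0$, and $\alpha_j\to0$.

The indices with ratio above $\alpha_j$ contribute at most $C\delta$ to $\sum_{I_j}\epsilon_m\xi_m$. Apply Lemma 3 with $w_m=0$ at these indices, $w_m=\epsilon_m$ at the others, and a large fixed $\tau$. The Borel–Cantelli lemma gives $\limsup_j|\sum_{I_j}\epsilon_m\xi_m|\le C\delta$. As $\delta$ is arbitrary, these sums tend to zero almost surely, uniformly for bounded $r'$.

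Let $E_j$ be half the squared distance from $z(m_j)$ to the saddle set. Put
$$\Gamma(z)=D(x,\hat x)+L_0(\hat x,r)-\min_{r'\ge0}L_0(\hat x,r')\ge0,\qquad\Gamma_j=\sum_{m\in I_j}\epsilon_m\Gamma(z(m)).$$
Summing (9) with the nearest saddle point gives $E_{j+1}\le E_j-\Gamma_j+o(1)$.

Suppose $\Gamma_j\to0$ along a subsequence. Since $\Gamma$ is Lipschitz on bounded sets, it tends to zero uniformly on those windows, and so does $\|x-\hat x\|$. Every limit point $r$ of the corresponding $r(m_j)$ minimizes $L_0(\hat x,\cdot)$. It also has $\rho(\hat x,r)=0$ by Lemma 2. Thus $E_j\to0$ along the subsequence.

It follows that, for large $j$, whenever $E_j$ exceeds a given positive level it decreases by a fixed amount. It never increases by more than $o(1)$. Hence $E_j\to0$, and then $\Gamma_j\to0$. The limit-point argument now applies at every index and proves the claim.

*Necessity.* Let the series in (4) diverge at $a$, and put $\vartheta_m=\epsilon_m/T_m$. By Lemma 1, all access rates are at most some $\Lambda/n$. Use windows that are minimal with total step at least $\ell=a/(2\Lambda)$. A late window $I_j$ lasts between $t_0=\ell/\vartheta_1$ and $2\ell/\vartheta_{m_{j+1}}$.

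Let $A_j$ be the following event. Every release clock rings in the $t_0$ time units before $I_j$, and no point with mark at most $\Lambda/n$ occurs in that period or during $I_j$. Then
$$\Pr(A_j)\ge ce^{-a/\vartheta_{m_{j+1}}}\ge\frac c{2\ell}\sum_{m\in I_{j+1}}\epsilon_me^{-a/\vartheta_m}.$$
These probabilities have infinite sum, and events of equal parity are independent. So almost surely the network is idle throughout infinitely many windows.

Suppose $x(m)\to\hat x$, and take $s$ with $\hat x_s>0$. In each late idle window, $r_s^s$ rises by at least $\ell\hat x_s/2$. But Lemma 2 forces $r_s^s\to U_s'(\hat x_s)$, a contradiction. ∎

### E. Proof of Theorem 4

Suppose the event $\Omega$ that (a) and (b) hold has positive probability. Conflicting links have optimal rates summing to one, so on $\Omega$ the mean airtimes converge to $x^*$. Lemma 2 and (b) give $r_l(t)=1+o(1/\log t)$.

Let $v(t)=e^{\beta_m}$ during interval $m$. This function is deterministic, nondecreasing and at least $1$. The access rates are $v(t)^{r_l(t)}$.

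*Step 1: $v(t)=o(t)$.* Otherwise there are $a>0$ and times $t_{k+1}>2t_k$ with $v(t_k)\ge at_k$. On $\Omega$, for large $k$, all access rates on $[t_k,2t_k]$ are at least $at_k/2$.

Consider the successive gaps between release-clock rings, starting at $t_k$. Call a gap good if every link has a point in it with mark at most $at_k/2$. The gaps are exponential with rate $4$, and each is independently bad with probability at most $32/(at_k)$.

Let $A_k$ be the event that all gaps completed by time $2t_k$ are good. The first $\lceil5t_k\rceil$ gaps cover $[t_k,2t_k]$ with probability tending to one. Hence $\liminf_k\Pr(A_k)\ge e^{-160/a}$. The events $A_k$ are independent, so infinitely many occur almost surely.

On $\Omega\cap A_k$ with $k$ large, the active set at the end of each completed gap is maximal, and so is a full side. A release removes at most one link, and the remaining link blocks the opposite side. Therefore one side is silent throughout $[t_k,2t_k]$. This contradicts the convergence of the airtimes.

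*Step 2: The two sides cannot be served in the ratio $2:1$.* By Step 1, on $\Omega$ all access rates equal $(1+o(1))v(t)$. So there is a deterministic $t_0$ and an event $\Omega'\subseteq\Omega$ of positive probability on which they stay in $[0.9v(t),1.1v(t)]$ after $t_0$. We start the processes below at $t_0$ and stop them when a rate first leaves this band.

Let $Y=\sigma_1+\sigma_3-\sigma_2-\sigma_4$. Define $f_t(0)=0$ and
$$f_t(1)=0.9(v+1),\quad f_t(2)=f_t(1)+\tfrac34,\quad f_t(-1)=-1.1(v+1),\quad f_t(-2)=f_t(-1)-\tfrac54 .$$
At $Y=2,1,0,-1,-2$, the drift of $f_t(Y)$ due to transitions is at most $-1.5,\ -0.9,\ 0,\ 1.1,\ 2.5$, respectively. In each case it is at most $\frac12-Y$.

Both $|f_t|$ and the total effect of the changes in $v$ are $O(v(t))$. So on $\Omega'$ the martingale $M(t)$ of compensated transition jumps satisfies
$$M(t)\ge\int_{t_0}^t\big(Y-\tfrac12\big)\,du-O(v(t))=\frac t6+o(t).\tag{19}$$

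To bound its variance, consider $|Y|+\frac v2\mathbf 1_{Y\ne0}$. Its transition drift is at least $0.4v\mathbf 1_{|Y|=1}+1.8v^2\mathbf 1_{Y=0}-2$. Changes in $v$ only increase it, and it is at most $2+v(t)$. Hence, with the integral stopped as above,
$$\mathbb E\int_{t_0}^t\big(v\mathbf 1_{|Y|=1}+v^2\mathbf 1_{Y=0}\big)\,du=O(t).$$
Summing the squared jumps of $f_t$ against their rates gives
$$\mathbb EM(t)^2\le C\,\mathbb E\int_{t_0}^t\big(1+v^2\mathbf 1_{|Y|=1}+v^3\mathbf 1_{Y=0}\big)\,du=O(tv(t))=o(t^2).$$
Thus $M(t)/t\to0$ in probability. This contradicts (19), since $\Pr(\Omega')>0$. ∎
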